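# Realizing Batches of Test-Free Recipes in a Fixed Finite Facility Captures Every Nontrivial EXPTIME Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A facility that offers manufacturing as a service can bid for an order only if some controller realizes the order on its resources. The facility is known in advance and only the order changes. One would therefore like to know which facilities can bid efficiently, and how hard bidding is for the others. We study this question for finite-state facilities and for orders that interleave sequential ConGolog recipes without tests or parameters. We prove that every nontrivial problem in EXPTIME is polynomial-time equivalent to the bidding problem of one fixed facility. Since bidding is always in EXPTIME, this determines exactly which complexities occur. It follows, with no complexity-theoretic assumption, that facilities of intermediate complexity exist and that it is undecidable whether a facility can bid in polynomial time. When each recipe is a plain sequence of tasks, the complexities that occur are exactly those in PSPACE, and exactly those in coNP if the facility is also deterministic.

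## Introduction

In manufacturing as a service, customers send process recipes to facilities that have never seen them before. Before it bids, a facility has to establish that a controller can delegate the requested tasks to its resources, however the recipes unfold. It must do so quickly, and often for several products at once.

De Giacomo et al. (2018; 2022) formalize this problem in the situation calculus. Recipes and resources are ConGolog programs, realizability is a simulation between them, and synthesis is decidable for bounded action theories (De Giacomo, Lespérance, and Patrizi 2016). Related simulation problems are EXPTIME-hard when both sides belong to the input (Laroussinie and Schnoebelen 2000; Muscholl and Walukiewicz 2008). However, these results do not say what bidding costs for a *given* facility. A facility is built once and can be analysed offline. One might hope to sort facilities into a few complexity classes, and to recognize those that can bid in real time.

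The closest work is by Amarilli and Paperman (2018). Their *constrained shuffle problem* fixes a regular language and asks whether given words have an interleaving in it. They identify tractable and NP-complete cases and conjecture a dichotomy. In our terms, they treat recipes without choices or loops, on facilities whose controller has no decisions to make.

In this paper, we determine the possible complexities of bidding when recipes do have choices and loops, and the controller does make decisions. An order is a *batch*: an interleaving of sequential programs without tests or parameters. We show that every nontrivial EXPTIME problem is equivalent, under polynomial-time many-one reductions, to the bidding problem of a finite-state facility (Theorem 1). For batches of plain task sequences we obtain the same result for PSPACE, and for coNP with deterministic facilities (Theorem 2). We then show that every nontrivial question about the complexity of a facility's bidding problem on batches is undecidable (Corollary 2).

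Results of this form are known for logics and constraint problems (Feder and Vardi 1998; Bodirsky and Grohe 2008). Here, the difficulty lies in the upper bound. A facility that can run one hard computation receives many other batches, and none of them may be harder. Amarilli and Paperman (2018, Propositions 4.4 and 4.5) observed that a regular language can make instances with too many behaviours trivial, and we use this idea throughout. Batches with too *few* behaviours need another treatment, since a recipe could watch an exponentially long computation and block it at a moment of its choosing. We let the controller *audit* the recipes, in such a way that the outcome of an exponentially long audit is computable in polynomial time. Separate recipes also check one another, much as separate provers do in an interactive proof (Ben-Or et al. 1988).

## Facilities and Recipes in ConGolog

We use ConGolog (De Giacomo, Lespérance, and Levesque 2000) over a finite set $\Sigma$ of *tasks* without parameters. On the recipe side there are no fluents, and every task is always possible.

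**Definition 1 (Batch).** A *recipe* is a program built from tasks by sequence $\delta_1;\delta_2$, choice $\delta_1\mid\delta_2$ and iteration $\delta^*$. It is *linear* if it uses only sequence. A *batch* is a program $\delta_1\parallel\cdots\parallel\delta_k$, where the $\delta_i$ are recipes and $\parallel$ is interleaved concurrency.

Under the single-step semantics, a recipe is a nondeterministic finite automaton whose states are its remaining programs. This automaton is computable in polynomial time (cf. Antimirov 1996), and each of its states can reach a final state. A *trace* of a recipe or batch is the task sequence of a possibly partial execution. It is *complete* if the execution can end in a final state. A *sub-batch* is obtained by deleting recipes.

In the model of De Giacomo et al. (2018), a facility consists of a basic action theory with a fully known initial situation, an available program, and a mapping from tasks to programs. Suppose that all of these are propositional and recursion-free. Then there are finitely many configurations. Write $q\xrightarrow{c}q'$ if the available program can move from $q$ to $q'$ by a complete execution of the program for task $c$. This gives the following object.

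**Definition 2 (Finite facility).** A *finite facility* is a nondeterministic finite automaton over $\Sigma$ with one initial state. It is *deterministic* if each state has at most one transition for each task.

Conversely, every such automaton arises from a single resource. Take a fluent for each state and an action for each transition, and map each task to the choice among its transitions. The available program iterates the choice among all actions and then tests that the state is final. The resulting theory is propositional, hence bounded.

## Bidding via Simulation

Realizability is described by a game with perfect information. At each move, *Target* executes one transition of one recipe, and *System* answers with a transition of the facility for the same task. System loses if it cannot answer. It also loses if, initially or after an answer, the batch is final and the facility is not. System wins all other plays. Its winning positions form the greatest simulation, and its winning strategies are the controllers.

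**Definition 3 (Bidding).** A batch is *realizable* by a facility $F$ if System has a winning strategy. The set of such batches is $\mathrm{Bid}(F)$. Its restriction to batches of linear recipes is $\mathrm{LinBid}(F)$.

**Example 1.** Suppose that, while loading a part, a robot must equip either a drill or a rivet gun, and cannot change it afterwards. Then $(\mathit{load};\mathit{drill})\mid(\mathit{load};\mathit{rivet})$ is realizable, whereas $\mathit{load};(\mathit{drill}\mid\mathit{rivet})$ is not.

**Proposition 1.** *For every finite facility $F$, $\mathrm{Bid}(F)$ is in EXPTIME and $\mathrm{LinBid}(F)$ is in PSPACE. If $F$ is deterministic, $\mathrm{LinBid}(F)$ is in coNP.*

*Proof.* The game is a safety game of exponential size. For linear recipes, its plays have linear length. If $F$ is also deterministic, only Target makes choices. ∎

We specify facilities by their winning conditions. An *annotated word* is a word over $\Sigma\times\{0,1\}$. Given a regular set $W$ of annotated words, take a complete deterministic automaton for $W$, erase the bits from its labels, and make exactly its rejecting states final. Call the result $F_W$. In the game for $F_W$, System attaches a bit to each task after Target executes it. Target wins iff the batch is final at a moment when the annotated play belongs to $W$. If $W$ does not depend on the bits, $F_W$ can be taken deterministic.

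A language is *nontrivial* if it and its complement are both nonempty. We write $A\equiv A'$ if there are polynomial-time many-one reductions in both directions. A reduction to a nontrivial language may decide an instance itself and then output a fixed positive or negative instance.

## Checking Recipes Against Each Other

Both of our constructions use *faults*. These are regular conditions on traces, independent of the bits, such that every word with a faulty prefix belongs to $W$. A batch can always be driven to termination, so a batch with a faulty trace is unrealizable. A batch without one is *fault-free*. We write $w|_X$ for the projection of a word $w$ onto an alphabet $X$.

### Histories

Fix a deterministic one-tape machine $M$ that computes a function in polynomial time. It never moves left of its first cell. It starts in state $q_0$, and halts on the first cell in a state $q_f\ne q_0$, with its output on the tape followed by blanks. Configurations are words with a state symbol before the scanned cell.

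A word is *formatted* if it has the form
$$\triangleright\, C_0\,\#\,C_1\,\#\cdots\#\,C_t\,\triangleleft,$$
where the $C_i$ are configurations, $C_0$ is $q_0x$ followed by blanks for some binary word $x$, $C_t$ begins with $q_f$, and no other $C_i$ contains $q_f$. Its *input* is $x$. Its *table* is the content of $C_t$ without $q_f$ and the trailing blanks. The set $\mathit{Fmt}$ of formatted words is regular.

A formatted word is a *history* if its configurations have equal length and each is the successor of the preceding one. A history with input $x$ has table $M(x)$, and one can be computed from $x$ in polynomial time.

Let $\Gamma$ be the alphabet of formatted words and let $N=\Gamma\setminus\{\triangleright\}$. Let $\Gamma_1,\Gamma_2$ be fresh disjoint copies of $\Gamma$, and write $u^{(j)}$ for the copy of $u$ over $\Gamma_j$. The next lemma is the classical check of a computation by two one-way heads (cf. Rosenberg 1966).

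**Lemma 1.** *From $M$ one can compute a regular set $\mathit{Bad}$ of interleavings of words $u^{(1)}$ and $v^{(2)}$, with $u,v\in\mathit{Fmt}$, such that the following holds. For all $u,v\in\mathit{Fmt}$, no interleaving of $u^{(1)}$ and $v^{(2)}$ is in $\mathit{Bad}$ iff $u=v$ and $u$ is a history.*

*Proof.* An automaton checks both formats and guesses one of two tests. In the first, it reads $u$ and $v$ alternately until they differ. In the second, it lets $u$ run one configuration ahead. It then reads alternately until a configuration of $u$ fails to be an equally long successor of the current configuration of $v$. This is a local check. After a successful test, it reads the remaining letters in any order. The first test can succeed iff $u\ne v$. When $u=v$, the second can succeed iff $u$ is not a history. ∎

### Tokens

Let $\Theta=\{\langle,a,a',b,b',\rangle\}$. We assume that these letters are also tape symbols of $M$. A *token* with *address* $i$ is a word
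$$[i,k]=\langle\,(aa')^i\,b\,b'^{\,k}\,\rangle .$$
Let $T$ be the set of tokens. A token is compared with a token in a table by reading the two in lockstep. For this we use
$$\Lambda_j=\{c_1^{(j)}c_1\cdots c_s^{(j)}c_s : c_1\cdots c_s\in T\}.$$

A recipe *owns* address $i$ if it has a trace $w$ with $w|_\Theta\in T^*\langle(aa')^ib$. Both constructions include the following faults on a trace $w$:

- **(T1)** $w|_\Theta\in T^*(\Theta\setminus\{\langle\})$.
- **(T2)** $w|_\Theta\in T^*\langle\langle(aaa'a')^*bb$.

**Lemma 2.** *Suppose that no single recipe of a batch has a trace with fault T1.*

*(a) If the $\Theta$-projection of an execution begins with a sequence of tokens, each of them is executed by a single recipe, which owns its address. The batch has no trace with fault T1.*

*(b) If the batch has a trace with fault T2, so does a sub-batch of at most two recipes.*

*(c) If some address has two owners, the batch has a trace with fault T2. The converse holds if the $\Theta$-projection of every trace of every recipe is a prefix of a word in $T^*$.*

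*Proof.* (a) Assume inductively that each recipe has executed whole tokens so far. Then its next letter in $\Theta$ can only be $\langle$. A token contains just one $\langle$, so the next token comes entirely from one recipe.

(b) By (a), the letters after $\langle\langle$ come from the recipes that supplied these two brackets. Deleting the other recipes removes only whole tokens from the projection.

(c) Bring the two owners to the start of the relevant tokens and alternate between their letters in $\Theta$. For the converse, the two brackets must come from different recipes. No token contains $aa$, $a'a'$ or $bb$, so each such pair takes one letter from each recipe. Hence both own the same address. ∎

## Recipes with Choice and Iteration

Fix a nontrivial language $A$ in EXPTIME. Alternating polynomial space equals EXPTIME (Chandra, Kozen, and Stockmeyer 1981). So from $x$ we can compute, in polynomial time, a NAND circuit
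$$C:\{0,1\}^m\times\{0,1\}^2\to\{0,1\}^m$$
for the following *circuit game*. The state $z$ starts at $0^m$. In each round Target chooses a bit $\alpha$, then System chooses a bit $\beta$, and $z$ becomes $C(z,\alpha,\beta)$. Once $z_1=1$, it stays so. Target can force $z_1=1$ iff $x\notin A$. Here $z$ encodes a configuration of an alternating machine for the complement of $A$, and $z_1$ records acceptance. If Target can force $z_1=1$, it can do so within $2^m$ rounds.

### The table

We run this game on numbered *cells*. A cell starts in state $0$. When it is accessed in state $q$ with an input bit $e$, it outputs $o=0$ if $q=0$ and $o=1$ otherwise, and then changes state.

- There is a *data cell* for each bit of $z$, for $\alpha$ and $\beta$, and for each gate. Its states are $0$ and $1$, and its next state is $e$.
- There is a *clock cell* for each of the first $m$ primes $p$. Its states are $0,\dots,p-1$, and its next state is $q+1 \bmod p$.

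An access to cell $i$ is written as the token $[i,2q+e]$. A sequence of accesses to a cell is *faithful* if it starts in state $0$ and follows the cell's state changes.

Instructions access one cell each and use a one-bit accumulator $r$, initially $0$. There are six kinds.

| Kind | Required input | Effect |
|---|---|---|
| load | $e=o$ | $r:=o$ |
| nand | $e=o$ | $r:=\neg(r\wedge o)$ |
| store | $e=r$ | none |
| $\exists$ | any | none |
| $\forall$ | the bit chosen by System | none |
| tick | any | none |

One round of the circuit game is a list of $L$ instructions. It applies $\exists$ to $\alpha$ and $\forall$ to $\beta$, evaluates the gates, copies the output gates into $z$, ticks each clock cell once, and loads $z_1$. Every cell is accessed.

Let $h-1\ge 2^m$ be the product of the $m$ primes. If the clocks are faithful, round $h$ is the first round after round $1$ in which all ticks output $0$.

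The machine $M$ maps $x$ to a table with two parts.

1. *Forbidden entries.* Consider tokens $\tau,\tau'$ of the same cell such that the state in $\tau'$ is not the state reached by $\tau$. For each such pair there is an entry $!\,\tau\,\sigma^L\,\tau'\,\dagger$, where $\sigma$ lists all tokens of all other cells.
2. *Instructions.* Each instruction is written as a one-letter *marker*, followed by all tokens of its cell, each preceded by its output bit. The marker gives the kind, and says whether this is the first instruction that accesses the cell.

The table is computable in polynomial time.

### The facility

The tasks are $\Sigma=\{\mathit{hello},\mathit{go}\}\cup\Gamma_1\cup\Gamma_2\cup\Theta$. The faults are T1, T2 and the following.

- **(F1)** The first letter of $w$ is not $\mathit{hello}$, or $w\in(\mathit{hello}\ \mathit{go})^*(\{\mathit{go}\}\cup\Gamma_2)$.
- **(F2)** $w|_{\Gamma_1}$ is not a prefix of a word in $(\mathit{Fmt}^{(1)})^*$, or $w|_{\Gamma_2}$ begins with a letter other than $\triangleright^{(2)}$.
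- **(F3)** $w|_{\Gamma_1\cup\Gamma_2}\in(\mathit{Fmt}^{(1)})^*\,\mathit{Bad}$.
- **(F4)** $w|_{\Gamma_2\cup\Theta}\in T^*\,(\triangleright N^*q_fN^*!)^{(2)}\,\Lambda_2\,(\Lambda_2\cup T^{(2)})^*\,\Lambda_2\,\dagger^{(2)}$.

Fault F4 says that consecutive tokens of the trace match a forbidden entry. The first and last tokens of the entry must be matched, and the others may be skipped.

A *round* is built on a formatted word $u$ whose table has the syntactic shape above: entries in $!\,T^*\dagger$, followed by markers with lists of bit-labelled tokens. We select one token in each instruction and write $u^{(1)}$, with each selected token replaced by its lockstep form in $\Lambda_1$. The input $e$ of a selected token $[i,k]$ is $k \bmod 2$, and its output $o$ is its label.

An annotated word is *successful* if it has one of two forms.

- **(S1)** It is in $(\mathit{hello}\ \mathit{go})^*\,\mathit{hello}\ \mathit{Fmt}^{(2)}$. The last $\mathit{hello}$ carries bit $1$, and the earlier ones carry $0$.
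- **(S2)** It consists of a word in $(\mathit{hello}\ \mathit{go})^*$, with bit $0$ on every $\mathit{hello}$, followed by at least two rounds. In the first round, all instructions marked as first accesses output $0$. In the last round, all ticks output $0$. The bit on the first letter of the first round selects one further condition:
  - *Audit mode:* every input equals the bit on the marker of its instruction.
  - *Run mode:* every input is as its kind requires, with System's choice for $\forall$ given by the bit on the marker, and $r=1$ at the end.

All these conditions are regular. Let $W$ consist of the words with a faulty or successful prefix, and let $F=F_W$. Since $W$ is closed under extension, Target wins iff it can force the play into $W$.

### The intended batches

Let $H$ be a history with input $x$. The batch $B_x$ consists of recipes
$$\mathit{hello};\,\big(H^{(2)}\mid(\mathit{go};\delta)\big),$$
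with one recipe for $\delta=(H^{(1)})^*$ and one for each cell. Write $\tau_{qe}$ for the token of that cell with state $q$ and input $e$. For a data cell we take
$$\delta=\big(\tau_{00}\mid(\tau_{01};\tau_{11}^*;\tau_{10})\big)^*.$$
For a clock cell we take
$$\delta=\big((\tau_{00}\mid\tau_{01});\cdots;(\tau_{p-1,0}\mid\tau_{p-1,1})\big)^*.$$
Thus each cell recipe can accept any sequence of inputs, and produces only faithful sequences of tokens. The batch $B_x$ is computable in polynomial time.

**Lemma 3.** *$B_x$ is fault-free.*

*Proof.* T1 and T2 are excluded by Lemma 2, and F1 and F2 by the form of the recipes. In F3 and F4 the $\Gamma_2$-projection contains a single $\triangleright^{(2)}$. It therefore comes from one recipe and is a prefix of $H^{(2)}$. Lemma 1 now excludes F3.

In F4, the trace would match a real forbidden entry. The tokens between $\tau$ and $\tau'$ belong to other cells, so $\tau$ and $\tau'$ would be consecutive accesses to their cell. This contradicts faithfulness. ∎

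### Arbitrary batches

**Lemma 4.** *If a batch has a faulty trace, so does a sub-batch of at most three recipes. Hence fault-freeness is decidable in polynomial time.*

*Proof.* Suppose that all such sub-batches are fault-free. Lemma 2 excludes T1 and T2.

Every recipe starts with $\mathit{hello}$, and after a word in $(\mathit{hello}\ \mathit{go})^*$ it offers neither $\mathit{go}$ nor a letter of $\Gamma_2$. By induction, when the batch has executed a word in $(\mathit{hello}\ \mathit{go})^*$, so has each recipe. This excludes F1.

For $j=1,2$, the first $\Gamma_j$-letter of any trace of a recipe is $\triangleright^{(j)}$. At most one recipe has traces with $\Gamma_1$-letters, since two could produce $\triangleright^{(1)}\triangleright^{(1)}$. This excludes F2.

In F3 and F4 there is a single $\triangleright^{(2)}$, so all $\Gamma_2$-letters come from one recipe. Thus F3 involves at most two recipes. For F4, keep the recipe that supplies the $\Gamma_2$-letters and those that supply the first and last matched tokens. By Lemma 2(a), deleting the others removes whole tokens from the initial $T^*$ and turns some middle factors in $\Lambda_2$ into factors in $T^{(2)}$. The fault remains, a contradiction.

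Finally, three recipes form an automaton of polynomial size, which we intersect with the fixed regular set of faults. ∎

Now let $B$ be fault-free, so that Target can win only through a successful word. Call a state of a recipe *safe* if some path from it spells a word in $\mathit{Fmt}^{(2)}$. For a recipe $V$, let $R_V$ be the set of states reached by paths that spell a word in $(\mathit{hello}\ \mathit{go})^+$ and in which every $\mathit{hello}$ leads to a safe state. Call $V$ *active* if $R_V\neq\emptyset$. An active recipe has a trace $\mathit{hello}\ v^{(2)}$ with $v\in\mathit{Fmt}$. We call any such $v$ a *certificate* of $V$.

**Lemma 5.** *Target wins on $B$ iff it can choose some active recipes $V$, and a state in $R_V$ for each, from which it can force the rounds required by S2 using those recipes alone.*

*Proof.* Consider a $\mathit{hello}$ that follows a word in $(\mathit{hello}\ \mathit{go})^*$ whose $\mathit{hello}$ letters carry $0$. By the proof of Lemma 4, only the recipe that has just moved can continue with $\mathit{go}$ or with letters of $\Gamma_2$. So if System answers $1$, Target can complete S1 iff that recipe is in a safe state. Thus an unsafe move loses for Target, and after a safe move System must answer $0$.

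When the rounds begin, each recipe that has moved is therefore in a state of $R_V$, and Target can reach any such combination of states. A recipe that has not moved cannot contribute to a round, because it starts with $\mathit{hello}$. ∎

We may therefore delete the inactive recipes. If at most two recipes remain, the game has polynomial size and we solve it directly. Assume from now on that at least three remain.

At most one recipe $U$ has traces with $\Gamma_1$-letters. For a round to be completed, $U$ must exist and have a trace without $\Gamma_2$-letters whose $\Gamma_1$-projection is in $(\mathit{Fmt}^{(1)})^+$. We check this in polynomial time. If the check fails, System wins, so assume that it succeeds.

**Lemma 6.** *There is a history $H$, computable in polynomial time, such that every certificate of a recipe other than $U$ equals $H$, and every round of a play of form S2 is built on $H$.*

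*Proof.* Let $U$ have a trace without $\Gamma_2$-letters whose $\Gamma_1$-projection is in $(\mathit{Fmt}^{(1)})^*u^{(1)}$, with $u\in\mathit{Fmt}$. Let $v$ be a certificate of a recipe $V\ne U$. After bringing $U$ to the start of $u^{(1)}$, we can realize any interleaving of $u^{(1)}$ and $v^{(2)}$ in the projection onto $\Gamma_1\cup\Gamma_2$. Since F3 does not occur, Lemma 1 shows that $u=v$ and that this word is a history.

This holds for all such $u$ and $v$, and at least one of each exists. We find $H$ as a shortest certificate of any $V\ne U$. ∎

Let $x$ be the input of $H$. The table of $H$ is $M(x)$, so it defines the cells, the instructions and the number $h$. By Lemma 2(c), each cell has at most one owner, and we can find it in polynomial time. If some cell has none, no round can be completed and System wins. Assume that every cell has an owner. A recipe, including $U$, may own several cells.

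### The audit

Cut $H$ immediately after each instruction marker of its table, so that $H=H_0H_1\cdots H_L$. A round splits accordingly into steps $0,\dots,L$. For $k\geq1$, step $k$ contains the token selected for instruction $k$, and it starts just after System has chosen the bit on that instruction's marker.

The *share* of a recipe $V$ in a step is the subsequence consisting of the $\Gamma_1$-letters if $V=U$, and of the $\Theta$-letters if $V$ owns the accessed cell. By Lemma 2(a), in a play of form S2 each recipe executes exactly its shares.

**Definition 4 (Local game).** The *local game* of $V$ lasts for $h$ rounds. In step $0$, Target chooses a path of $V$ that spells its share. In step $k\ge1$, System chooses a bit $e$. Target then selects a token of instruction $k$ with input $e$, and a path of $V$ that spells the resulting share. For a first access in the first round, the token must have state $0$. Target wins if it completes all steps. The recipe $V$ *passes* if Target wins from some state in $R_V$.

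If $V$ does not own the accessed cell, its share does not depend on the selected token.

**Lemma 7.** *In any partial play of the local game of $V$ from $R_V$, the accesses to each cell owned by $V$ are faithful.*

*Proof.* The first access has state $0$. Suppose that two consecutive accesses $\tau,\tau'$ to a cell disagree. Every cell is accessed in every round, so $V$ executes fewer than $L$ tokens between them. These belong to other cells, and thus form a subsequence of the tokens of $\sigma^L$ in the forbidden entry for $\tau,\tau'$.

Choose a recipe $V'\notin\{U,V\}$. By Lemma 6 it has the trace $\mathit{hello}\ H^{(2)}$. Run $V$ to the start of $\tau$, and run $V'$ through the $!$ of that entry. Then match the tokens of $V$ against the entry, skipping the unused tokens of $\sigma^L$. The trace of $V$ has no $\Gamma_2$-letters and that of $V'$ has no $\Theta$-letters. So the result has fault F4, a contradiction. ∎

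**Lemma 8.** *Whether $V$ passes is decidable in polynomial time.*

*Proof.* Let $Q$ be the set of states of $V$. For $X\subseteq Q$, let $\mathit{Pre}(X)$ be the set of states from which Target can complete a round other than the first and end in $X$, whatever inputs System chooses. Define $\mathit{Pre}_1$ in the same way for the first round. Both are computable in polynomial time by backward induction over the $L+1$ steps.

The local game does not prescribe the states of the cells after their first access. So the same operator $\mathit{Pre}$ describes all rounds after the first, and $V$ passes iff
$$R_V\cap \mathit{Pre}_1\big(\mathit{Pre}^{\,h-1}(Q)\big)\neq\emptyset .$$
As $\mathit{Pre}$ is monotone, the sets $\mathit{Pre}^{\,t}(Q)$ decrease, and they are constant from $t=|Q|$ on. We compute $h$ in binary and iterate $\min(h-1,|Q|)$ times. ∎

**Lemma 9.** *$B$ is unrealizable iff every recipe passes and $x\notin A$.*

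*Proof.* In a play of form S2, the first $h$ rounds (or all rounds, if there are fewer) induce a partial play of each local game. By Lemma 7 they are faithful for all cells. The condition on the last round therefore forces at least $h$ rounds. The proof of Lemma 7 does not use the bound $h$, so any later rounds are faithful as well.

Suppose that some $V$ does not pass. Then $V$ has a nonempty share, so Target needs it for the rounds. System selects audit mode and follows its winning strategy in the local game of $V$, from the state in $R_V$ that Target has chosen. Target cannot complete $h$ rounds, so System wins.

Suppose that $x\in A$. System selects run mode and follows its winning strategy in the circuit game. By faithfulness, a successful play would be a play of that game that reaches $z_1=1$. So System wins again.

Finally, suppose that all recipes pass and $x\notin A$. Target brings each recipe to a winning state of its local game. It can then follow any sequence of inputs for $h$ rounds. At each step it gives the input to all local strategies, takes the token selected for the owner of the cell, and interleaves the chosen paths to spell the step. By Lemma 7 all cells are faithful, so all ticks in round $h$ output $0$. In audit mode this wins.

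In run mode, faithfulness tells Target each output before it selects the token. It can therefore supply the required inputs, using its winning strategy in the circuit game for $\alpha$. Since $h>2^m$, it ends with $r=z_1=1$. ∎

**Theorem 1.** *For every nontrivial language $A$ in EXPTIME there is a finite facility $F$ with $\mathrm{Bid}(F)\equiv A$, where batches are as in Definition 1. The facility is computable from a polynomial-time machine that produces the circuit games for $A$.*

*Proof.* The facility $F_W$ is computable from $M$. Given a batch, we test it for faults, delete its inactive recipes, and carry out the checks preceding and following Lemma 6. If this does not settle the answer, we test whether all recipes pass. If one does not, the batch is realizable. Otherwise we output $x$. By Lemmas 4–9, this is a polynomial-time reduction from $\mathrm{Bid}(F)$ to $A$.

Conversely, $B_x$ is fault-free by Lemma 3. It has at least three recipes, all of them are active and pass, and every cell has an owner. By Lemma 9, $B_x$ is realizable iff $x\in A$. ∎

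## Linear Recipes

Linear recipes cannot offer the choices used above, and a deterministic facility cannot conduct an audit. We therefore use a different principle. If an input merges two intended recipes, the order of the merged tasks will reveal the play, up to four possibilities.

Fix a nontrivial $A$ in PSPACE. From $x$ we can compute in polynomial time a formula $\Phi=Q_1y_1\cdots Q_ny_n\,\psi$, with $n\geq1$ and $\psi$ in 3-CNF, that is true iff $x\notin A$ (Stockmeyer and Meyer 1973). If $A$ is in coNP, all its quantifiers can be existential. We number the $2n$ literals and use them as addresses.

### The table

The table $M(x)$ now begins with an entry $!\,\tau\tau$ for each token $\tau$ used below, and continues with *stages*. A stage is a marker $\exists$ or $\forall$, followed by a delimited list of *alternatives*. Each alternative is a nonempty sequence of tokens. A $\forall$ stage has two alternatives, numbered $0$ and $1$. The stages are as follows, in this order.

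1. For $i=1,\dots,n$, a stage with marker $Q_i$ and alternatives $[\neg y_i,0]$ and $[y_i,0]$. Selecting $[\ell,0]$ declares the literal $\ell$ true.
2. For each $(i,j,k)\in\{1,\dots,n\}^3$, an $\exists$ stage. It has one alternative for each assignment to $\{y_i,y_j,y_k\}$ that satisfies all clauses over these variables. The alternative has one token for each literal $\ell$ over these variables. If this is the $t$-th triple that involves the variable of $\ell$, the token is $[\ell,t]$ when $\ell$ is true and $[\ell,t-1]$ when $\ell$ is false. The tokens are listed by increasing address if $y_k$ is true, and by decreasing address otherwise.
3. For $i=1,\dots,n$, an $\exists$ stage with alternatives $[\neg y_i,d]$ and $[y_i,d]$, where $d$ is the number of triples that involve $y_i$.

A *selection* chooses one alternative in every stage.

**Lemma 10.** *The selections that repeat no token correspond exactly to the satisfying assignments of $\psi$. For each literal $\ell$, such a selection uses $[\ell,0],\dots,[\ell,d]$ in this order.*

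*Proof.* Suppose that $[\ell,0]$ is selected in part 1. To avoid repeating it, the first triple that involves its variable must make $\ell$ true and use $[\ell,1]$. Inductively, all triples that involve the variable make $\ell$ true, and part 3 must select the token of the opposite literal. So the selection follows a single assignment. Every clause is covered by a triple, so this assignment satisfies $\psi$. The converse and the order of the tokens follow from the definition of the stages. ∎

### The facility

The tasks are $\Gamma_1\cup\Gamma_2\cup\Theta$. A *good word* is obtained from a formatted word $u$, whose table has the syntactic shape above, together with a selection. Each letter $c$ of $u$ is replaced by $c^{(1)}c^{(2)}c$ if it lies in a token of a selected alternative, and by $c^{(2)}c^{(1)}$ otherwise. Note that a good word is determined by its projection onto $\Gamma_1\cup\Gamma_2$. An annotated good word is *obedient* if each $\forall$ stage selects the alternative named by the bit on its marker $\forall^{(1)}$.

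The faults are T1, T2 and the following, for $j\in\{1,2\}$.

- **(L1)** $w|_{\Gamma_j}$ is nonempty and not in $(\triangleright N^*)^{(j)}$.
- **(L2)** $w|_{\Gamma_1\cup\Gamma_2}\in\mathit{Bad}$.
- **(L3)** $w|_{\Gamma_j\cup\Theta}\in T^*(\triangleright N^*q_fN^*!)^{(j)}\,\Lambda_j\,T^*\,\Lambda_j$.

Let $W$ consist of the obedient good words and the words with a faulty prefix. This set is regular. If $A$ is in coNP, we omit the marker $\forall$, and $F_W$ is deterministic.

**Theorem 2.** *For every nontrivial language $A$ in PSPACE there is a finite facility $F$ with $\mathrm{LinBid}(F)\equiv A$. If $A$ is in coNP, then $F$ can be chosen deterministic.*

*Proof.* Let $F=F_W$.

*Faults.* As in Lemma 4, it suffices to test sub-batches of at most three recipes. Suppose that these are fault-free. By L1, the letters of each $\Gamma_j$ lie in at most one recipe, which we call the owner of $\Gamma_j$. This excludes L1 and L2 for the whole batch, and Lemma 2 excludes T1 and T2. A fault L3 would survive the deletion of all recipes except the owner of $\Gamma_j$ and those that supply the two matched tokens.

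*The game on a fault-free batch.* Call $\Gamma_1$, $\Gamma_2$ and the addresses *strands*. Each strand has at most one owner, and in a good trace every letter is executed by the owner of its strand. Hence, by comparing projections, we can test in polynomial time whether a given good word is a complete trace.

Let $G$ be the set of good complete traces. If the owners of $\Gamma_1$ and $\Gamma_2$ do not spell copies of one formatted word $u$ of the right shape, then $G$ is empty and System wins. Otherwise the bidding game amounts to the following. The stages of $u$ are played in order. Target selects at $\exists$ stages, System selects at $\forall$ stages, and Target wins iff the resulting good word is in $G$. Indeed, System's bit is chosen just before the alternatives of its stage, and the selections made so far determine the position of every recipe. If we can list $G$ in polynomial time, backward induction on its prefix tree decides this game in polynomial time.

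*From $A$ to bidding.* For a history $H$ with input $x$, the *intended batch* consists of $H^{(1)}$, $H^{(2)}$ and the words $[\ell,0]\cdots[\ell,d]$ for all literals $\ell$. It has no fault L1, and Lemmas 1 and 2 exclude L2, T1 and T2. Fault L3 would require a token to occur twice, so the batch is fault-free.

By Lemma 10, $G$ consists of one word $w_y$ for each satisfying assignment $y$ of $\psi$. Thus Target wins iff $\Phi$ is true, and the batch is realizable iff $x\in A$.

*From bidding to $A$.* It remains to treat a fault-free batch with a word $u$ as above. If one recipe owns both $\Gamma_1$ and $\Gamma_2$, it fixes the projection onto $\Gamma_1\cup\Gamma_2$. This leaves at most one candidate for membership in $G$, which we test.

Otherwise, the absence of L2 shows that $u$ is a history, with some input $x$. We claim that no word of $G$ repeats a token. Suppose that one repeats $\tau$. Both occurrences lie in the owner $V$ of its address. Choose $j$ such that the owner $U$ of $\Gamma_j$ differs from $V$. In the good word, and therefore in $U$, no $\Theta$-letter precedes the end of the entries $!\,\tau\tau$. Run $V$ to the first occurrence, and run $U$ through the $!$ of the entry for $\tau$. Match the first occurrence, advance $V$ to the second, and match that one. This gives fault L3, and proves the claim.

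By Lemma 10, every word of $G$ is thus some $w_y$. There are three cases for the strands $\Gamma_1$, $\Gamma_2$ and the $2n$ literals.

1. *A recipe owns some $\Gamma_j$ and a literal $\ell$ over $y_i$.* In $w_y$, each $\Theta$-letter immediately follows its two copies. So the number of $\Gamma_j$-letters before a token of $\ell$ in this recipe identifies the alternative in which the token is selected. The stages $(i,i,k)$ then determine every $y_k$, and there is at most one candidate.
2. *A recipe owns two literals $\ell,\ell'$, over $y_i$ and $y_j$.* Try all values of $y_i$ and $y_j$. They determine the tokens of $\ell$ and $\ell'$ used in stage $(i,j,k)$, and the order of these two tokens in the recipe determines $y_k$. There are at most four candidates.
3. *No recipe owns two of these strands.* By Lemma 10, $G$ is empty unless the batch is the intended batch for $u$, up to the order of its recipes. In that case we output $x$.

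In the first two cases we test the candidates, list $G$, and decide the game. All steps take polynomial time. ∎

For a deterministic $F_W$, a batch of linear recipes is unrealizable iff it has an interleaving in $W$. So Theorem 2 shows that every nontrivial NP problem is equivalent to a constrained shuffle problem. If $\mathrm{P}\ne\mathrm{NP}$, some NP problem is neither in P nor NP-complete (Ladner 1975), and the shuffle part of Conjecture 2.3 of Amarilli and Paperman (2018) then fails.

## Classifying Facilities

Theorem 1 yields facilities whose bidding problems are equivalent to graph isomorphism, to the decision version of factoring, and to satisfiability. Because it covers all of EXPTIME, it also has unconditional consequences.

**Corollary 1.** *There is a finite facility $F$ such that $\mathrm{Bid}(F)$ is decidable in quasi-polynomial time but not in polynomial time. In particular, it is neither in P nor EXPTIME-complete.*

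*Proof.* By the time hierarchy theorem (Hartmanis and Stearns 1965), quasi-polynomial time lies strictly between P and EXPTIME. It is closed under polynomial-time reductions. Apply Theorem 1 to a quasi-polynomial language outside P. ∎

**Corollary 2.** *Let $\mathcal{C}$ be a class of languages closed under $\equiv$ that contains some, but not all, nontrivial EXPTIME languages. Given a finite facility $F$, it is undecidable whether $\mathrm{Bid}(F)\in\mathcal{C}$. This holds in particular for $\mathcal{C}=\mathrm{P}$.*

*Proof.* Fix nontrivial EXPTIME languages $A_0\notin\mathcal{C}$ and $A_1\in\mathcal{C}$. Given a Turing machine $Z$, define $A_Z$ to contain the word $0$ and to exclude the word $1$. On any other word $x$, it agrees with $A_1$ if $Z$ halts on the empty tape within $|x|$ steps, and with $A_0$ otherwise.

Then $A_Z$ is a nontrivial finite variant of $A_1$ if $Z$ halts, and of $A_0$ if it does not. From $Z$ we can compute a polynomial-time machine that produces circuit games for $A_Z$. Theorem 1 then gives a facility $F$ such that $\mathrm{Bid}(F)\in\mathcal{C}$ iff $Z$ halts. ∎

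## Conclusions

For batches of sequential recipes without tests or parameters, the bidding problems of finite facilities have exactly the complexities of the problems in EXPTIME. No algorithm can recognize the facilities that bid in polynomial time. Since finite facilities are bounded, this obstacle is already present inside the decidable setting of De Giacomo et al.

Our facilities are built for the proofs, and the results leave room for classifications of structurally restricted facilities. We have not determined which complexities occur for deterministic facilities when recipes have loops, or for recipes with tests or nested concurrency. These questions remain for future work.
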